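\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Hit}{\mathrm{Hit}}
\newcommand{\MRR}{\mathrm{MRR}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Metric Mismatch:\\ Optimal Regret Floors for Ranking Surrogates and Proxy Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankers are trained on a convex loss, selected on an offline metric, and judged on a third objective. When relevance labels are dependent, these stages can disagree even with unlimited data and capacity. We determine how much of this disagreement is unavoidable. For every top-$k$ metric on $n$ items, and for limits of such metrics including MRR and ERR, we find the asymptotically smallest \textbf{Regret Floor} of any convex surrogate with $d$ outputs, throughout the range $n\ll d\ll n^2/\log^2 n$. It is an explicit minimax constant that does not depend on $d$. For Hit@$k$ it equals $(1-1/k)^k$. We then study the cost of a smaller floor $\eps$. MRR and ERR need $n^{\Omega(\log(1/\eps))}$ outputs, so no dimension polynomial in $n$ and $1/\eps$ suffices. For \textbf{Regret Transfer} between metrics, the least matrix rank of an offline metric that guarantees MRR regret $\eps$ is $n^{\Theta(1/\sqrt\eps)}$, whereas rank $O(n\log^2 n/\eps^2)$ suffices for MAP. All lower bounds are unconditional.
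\end{abstract}

\section{Introduction}

A ranking system rarely optimizes the quantity it is deployed to improve. The online goal may be that a user finds a relevant item, and finds it early. Training minimizes a convex loss, and model selection uses a metric such as AUC or NDCG. Pu, Lian and Chen \cite{pu} formalized the resulting \textbf{metric mismatch} through a transfer function $\Psi_{\A\to\M}(\eps)$, the worst regret on a target $\M$ among predictors with regret at most $\eps$ on a proxy $\A$. Their aim is to design evaluation systems whose offline gains provably carry over to the online goal.

In their model the labels of different items are independent given the features, so sorting by relevance probability is optimal for the usual ranking metrics. Independence fails as soon as a query has several possible intents. For general label distributions, no convex loss on scores is calibrated for ERR or MAP when rankings are obtained by sorting \cite{cug}, and exact calibration for MAP needs $\Theta(n^2)$ outputs \cite{ra}. These results show that some regret remains, but give no estimate of its size. They leave open whether a well-designed loss could make it negligible.

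This paper addresses the quantitative question: \textit{among all convex surrogates, or all proxy metrics, of a given size, how small can the remaining regret be?} The contributions are as follows.
\begin{itemize}
\item We determine the \textbf{optimal regret floor} of every top-heavy metric for $n\ll d\ll n^2/\log^2n$ (Theorem~\ref{thm:main}). The lower bound covers every convex pointwise, pairwise or listwise loss on a score vector, with any decoding rule.
\item We bound the \textbf{dimension needed to lower the floor}. For a top-$k$ metric and a small fixed floor, the exponent of $n$ is exactly the order of interaction between positions (Theorem~\ref{thm:order}). For MRR and ERR it is $\Omega(\log(1/\eps))$, and for geometric cascade metrics it is $\Theta(\log(1/\eps))$ (Theorem~\ref{thm:cascade}).
\item We determine, up to a constant in the exponent, the \textbf{rank of the smallest proxy metric} for MRR. We also show that proxies of rank $n^{o(\sqrt k)}$ guarantee almost nothing for Hit@$k$ (Theorem~\ref{thm:proxy}).
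\end{itemize}
Table~\ref{tab} collects the results.

\begin{table}[h]
\centering\small
\caption{The price of mismatch. The first row is known \cite{ra}. Parameter ranges are given in the theorems.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Target} & \textbf{Floor}, $n\ll d\ll \frac{n^2}{\log^2n}$ & \textbf{Dimension for floor $\eps$} & \textbf{Proxy rank for floor $\eps$}\\ \midrule
AUC, NDCG & $0$ & $O(n)$ & $O(n)$\\
MAP & $o(1)$ if $d\gg n\log^2n$ & $O(n\log^2n/\eps^2)$ & $O(n\log^2n/\eps^2)$\\
Hit@$k$ & $(1-1/k)^k$ & $n^{k-o(1)}$ for small $\eps$ & $n^{\Omega(\sqrt k)}$ for each $\eps<1$\\
Geometric cascade & a positive constant & $n^{\Theta(\log(1/\eps))}$ & $n^{\Theta(\log(1/\eps))}$\\
MRR & a constant in $(0.061,0.165)$ & $n^{\Omega(\log(1/\eps))}$ & $n^{\Theta(1/\sqrt\eps)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

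\subsection{Consistency: From Exact to Approximate Calibration}

Duchi, Mackey and Jordan \cite{dmj} and Calauz\`enes, Usunier and Gallinari \cite{cug} proved inconsistency results for convex ranking losses. Calauz\`enes and Usunier \cite{cu} characterized the metrics for which convex scoring followed by sorting can be consistent. Ramaswamy and Agarwal \cite{ra} allowed arbitrary decoding and introduced the convex calibration dimension. Their lower bound, generalized in \cite{ffw}, rests on the fact that a minimizer in dimension $d$ stays optimal on a set of distributions of codimension at most $d$. Lemma~\ref{lem:cert} is an approximate, dual form of that fact.

Positive floors have been analyzed for particular families of surrogates \cite{slo,nueve}. Zhang \cite{zhang} showed that the Jaccard loss needs exponential dimension for exact calibration but only $O(n/\eps^2)$ for floor $\eps$, and left lower bounds for the approximate problem open. Exact lower bounds therefore need not survive a small tolerance. We know of no earlier result that identifies the optimal positive floor of a ranking metric over all convex surrogates.

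\subsection{Relationships between Metrics and Relaxations}

The transfer function is due to \cite{pu}, which studies given pairs of metrics. Here we optimize over the proxy.

Our constant is an additive variant of the correlation gap \cite{ccpv,adsy}. Matching a rounding scheme with a lower bound built from its worst instance follows Raghavendra \cite{rag} and Vondr\'ak \cite{von}. The value for Hit@$k$ is familiar from maximum coverage \cite{feige}, and the loss attaining it is an instance of convex rounding \cite{dughmi}. Those hardness results limit running time or value queries, whereas our losses and decoders may be arbitrarily expensive to compute.

Planting a distribution with limited independence is standard for statistical query lower bounds \cite{fpv}. We combine it with the row reweighting of Cohen et al.\ \cite{cohen} and with hypercontractivity. The use of moment bounds to exclude low-dimensional approximation is related to Malykhin's work on lacunary systems \cite{mal}. The square root in Theorem~\ref{thm:proxy} comes from the approximate degree of OR \cite{ns}. Its proof adapts \v{S}palek's dual polynomial \cite{spalek} and ideas from approximate-rank lower bounds \cite{ks,sherstov}.

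\section{Preliminaries}

There are $n$ items and a fixed finite set $\Y$ of relevance grades. Given the features of a query, the label vector $y\in\Y^n$ has an arbitrary law $p$, as in \cite{cug,ra}. We work conditionally on the features. Our lower bounds thus hold already for a single query, and our affine regret bounds can be averaged over queries. We write $\Delta(S)$ for the set of laws on $S$, and $\Delta_n=\Delta([n])$.

\subsection{Metrics and Regret}

A metric assigns a utility $\M(\sigma,y)\in[0,1]$ to a ranking $\sigma$, where $\sigma(t)$ is the item in position $t$. It extends to random rankings by averaging. Put
\[
\M^*(p)=\max_\sigma\E_p\M(\sigma,y),\qquad \Reg_\M(\sigma;p)=\M^*(p)-\E_p\M(\sigma,y).
\]

\begin{definition}[Top-Heavy Metric]
A \textbf{top-$k$ metric} has the form $m(y_{\sigma(1)},\dots,y_{\sigma(k)})$ for a function $m:\Y^k\to[0,1]$ that does not depend on $n$. A metric $\M$, defined for all large $n$, is \textbf{top-heavy} if there are top-$k$ metrics $m_k$ with $\sup_{n\ge k}\|\M-m_k\|_\infty\to0$ as $k\to\infty$.
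\end{definition}
No monotonicity is required. Hit@$k$, MRR, ERR and geometric cascade metrics are top-heavy. Appendix~\ref{app:def} gives their definitions.

\subsection{Surrogates and the Regret Floor}

A \textbf{convex surrogate of dimension $d$} consists of a nonempty convex set $C\subseteq\R^d$, a loss $\Ls:C\times\Y^n\to[0,\infty)$ convex in its first argument, and an arbitrary link $\psi$ from $C$ to random rankings. Its regret is $\Reg_\Ls(u;p)=\E_p\Ls(u,y)-\inf_v\E_p\Ls(v,y)$.

\begin{definition}[Regret Floor]
The \textbf{floor} of $(\Ls,\psi)$ for $\M$ is
\[
\sup_p\ \lim_{\eta\downarrow0}\ \sup\{\Reg_\M(\psi(u);p):\Reg_\Ls(u;p)\le\eta\}.
\]
The \textbf{optimal floor} $\Phi_\M(n,d)$ is its infimum over convex surrogates of dimension at most $d$. We write $d_\M(n,\eps)$ for the least $d$ with $\Phi_\M(n,d)\le\eps$.
\end{definition}
For deterministic links, floor zero is calibration in the sense of \cite{ra}. Losses such as BCE, BPR and ListNet have $d=n$.

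\subsection{Regret Transfer}

A \textbf{proxy metric} is any real function $\A(\sigma,y)$. Its \textbf{rank} is its rank as a matrix indexed by $\sigma$ and $y$. Precision@$k$, Recall@$k$, AUC and NDCG have rank at most $n+1$, and MAP has rank at most $n^2$. The distribution-free transfer function is
\[
\Psi_{\A\to\M}(\eta)=\sup_{p,\sigma}\{\Reg_\M(\sigma;p):\Reg_\A(\sigma;p)\le\eta\}.
\]
Let $\rk_\M(n,\eps)$ be the least rank of a proxy with $\Psi_{\A\to\M}(0)\le\eps$. We use two simple facts:
\begin{equation}\label{eq:basic}
d_\M(n,\eps)\le\rk_\M(n,\eps),\qquad \Psi_{\A\to\M}(\eta)\le\eta+2\|\A-\M\|_\infty .
\end{equation}
The second is immediate. For the first, factor $\A(\sigma,y)=\langle a_\sigma,f(y)\rangle$. The loss $\|u-f(y)\|^2$ with link $\arg\max_\sigma\langle a_\sigma,u\rangle$ is calibrated for $\A$ \cite{rat}.

\section{Main Results}

\subsection{The Optimal Regret Floor}

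A \textbf{profile} $z=(z_1,\dots,z_k)\in\Delta(\Y)^k$ lists the label laws of $k$ types of item. For a top-$k$ metric $m$, define
\[
m^\times(z)=\E_{z_1\otimes\dots\otimes z_k}\,m,\qquad
m^+(z)=\max\{\E_\nu m:\nu\in\Delta(\Y^k)\text{ has marginals }z_1,\dots,z_k\}.
\]
These are the utilities under independence and under the most favorable dependence. As the value of a linear program, $m^+$ is concave and continuous.

A set $J\subseteq[k]$ marks the types that consist of a single item. Let $Z_J$ be the set of profiles in which $z_j$ is a point mass for all $j\in J$. Let $\mathcal T_J$ be the set of maps $\tau:[k]\to[k]$ that take each value in $J$ at most once. Write $z_\tau=(z_{\tau(1)},\dots,z_{\tau(k)})$.

\begin{definition}[Dependence Gap]
\[
\Gamma(m)=\max_{J\subseteq[k]}\ \min_{\pi\in\Delta(\mathcal T_J)}\ \max_{z\in Z_J}\ \big[m^+(z)-\E_{\tau\sim\pi}\,m^\times(z_\tau)\big].
\]
For a top-heavy metric, $\Gamma(\M)=\lim_k\Gamma(m_k)$.
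\end{definition}
The formula involves neither $n$ nor a surrogate. Taking all $z_j$ equal to one point mass shows that $\Gamma\ge0$.

\begin{theorem}[Optimal Floor]\label{thm:main}
For every top-heavy metric $\M$, the limit $\Gamma(\M)$ exists and the following hold.
\begin{enumerate}
\item \textbf{Lower bound.} If $d=o(n^2/\log^2n)$, then $\liminf_n\Phi_\M(n,d)\ge\Gamma(\M)$.
\item \textbf{Upper bound.} For every $\delta>0$ and all large $n$, there are a convex surrogate of dimension $O_{\M,\delta}(n)$ with a deterministic link, and a finite constant $K_n$, such that for all $u$ and $p$,
\[
\Reg_\M(\psi(u);p)\le\Gamma(\M)+\delta+K_n\,\Reg_\Ls(u;p).
\]
\end{enumerate}
Hence $\Phi_\M(n,d)\to\Gamma(\M)$ whenever $d/n\to\infty$ and $d=o(n^2/\log^2n)$.
\end{theorem}

The proof is in Appendices~\ref{app:plant} and~\ref{app:main}. For the lower bound, we hide $k$ favorably dependent items among many conditionally independent ones, and show that the surrogate cannot locate them. For the upper bound, one convex loss solves a bounded tree of relaxations and evaluates their roundings. In particular, $n^{1.99}$ outputs are asymptotically no better than $n^{1.01}$.

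\begin{corollary}[Hit Rate and Reciprocal Rank]\label{cor:hit}
\leavevmode
\begin{enumerate}
\item $\Gamma(\Hit@k)=(1-1/k)^k$. This value is attained in dimension $n$. Take $\Ls(x,y)=(1-\langle x,y\rangle)^k$ on $\Delta_n$, and let $\psi(x)$ draw $k$ items independently from $x$ and rank the drawn items first. Then
\[
\Reg_{\Hit@k}(\psi(x);p)\le(1-1/k)^k+\Reg_\Ls(x;p).
\]
\item $0.061<\frac{11}{18}-\frac{\ln3}{2}\le\Gamma(\MRR)\le\frac1{24}+\frac1{3e}<0.165$.
\end{enumerate}
\end{corollary}

\begin{proof}
Identify $z_j$ with its probability of label $1$.

(1) With $s=\sum_jz_j$, we have $m^+(z)=\min(1,s)$ and $m^\times(z)\ge1-(1-s/k)^k$. The difference of these two expressions in $s$ is largest at $s=1$. So $\tau=\mathrm{id}$ gives $\Gamma\le(1-1/k)^k$. Equality follows from $J=\emptyset$ and $z_j\equiv1/k$, where all $\tau$ give the same value.

The link has utility at least $1-\E_p\Ls(x,y)$. If $x^*$ is uniform on an optimal set of $k$ items, then $1-\E_p\Ls(x^*,y)\ge(1-(1-1/k)^k)\M^*(p)$. These two facts give the regret bound.

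(2) For $k\ge3$, write $\MRR@k=\sum_{t\le k}c_t\Hit@t$, where $c_2=1/6$ and $\sum_{t\ge3}c_t=1/3$. The choice $\tau=\mathrm{id}$ gives $\Gamma\le\sum_tc_t(1-1/t)^t\le\frac1{24}+\frac1{3e}$. For $z_j\equiv1/3$, making exactly one of the first three items relevant gives $m^+(z)\ge11/18$. On the other hand, $m^\times(z)\le\sum_{t\ge1}\frac1{3t}(2/3)^{t-1}=\frac12\ln3$.
\end{proof}

Thus on long lists every convex loss on scores has worst-case Hit@$10$ regret above $0.348$, however its scores are decoded.

\subsection{The Dimension Needed for a Smaller Floor}

The \textbf{order} of a top-$k$ metric $m$ is the least $r$ such that $m$ is a sum of functions of at most $r$ positions each. Hit@$k$ and MRR@$k$ have order $k$.

\begin{theorem}[Interaction Order]\label{thm:order}
\leavevmode
\begin{enumerate}
\item If $m$ has order $r\ge1$, there is $\eps_0>0$ such that $\liminf_n\Phi_m(n,d)\ge\eps_0$ whenever $d=o((n/\log n)^r)$. Dimension $O(n^r)$ gives floor zero. In particular, $\Gamma(m)=0$ if and only if $m$ is additive over positions.
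\item If $k\ge3$ and $d=o((n/\log n)^3)$, then $\liminf_n\Phi_{\Hit@k}(n,d)\ge(1-\frac1{k-1})^k$.
\end{enumerate}
\end{theorem}

Both $(1-\frac1k)^k$ and $(1-\frac1{k-1})^k$ tend to $1/e$. For large $k$, even one output for every pair of items brings almost no improvement over Corollary~\ref{cor:hit}.

\begin{theorem}[Cascade Metrics]\label{thm:cascade}
Let $\M$ be MRR, ERR or a geometric cascade metric. There are $c,\eps_0>0$ such that, for all large $n$ and all $\eps\in[e^{-n^{1/3}},\eps_0]$,
\[
d_\M(n,\eps)\ge n^{c\log(1/\eps)}.
\]
For geometric cascade metrics, both $d_\M(n,\eps)$ and $\rk_\M(n,\eps)$ are $n^{\Theta(\log(1/\eps))}$ in this range.
\end{theorem}

Every family of surrogates of polynomial dimension therefore has a floor bounded away from zero for these metrics. Both theorems are proved in Appendix~\ref{app:dim}.

\subsection{Inter-Metric Regret Transfer}

\begin{theorem}[Smallest Proxy Metrics]\label{thm:proxy}
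\leavevmode
\begin{enumerate}
\item \textbf{Hit rate.} For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $k\le n^{1/4}$, every proxy of rank at most $n^{c\sqrt k}$ has $\Psi_{\A\to\Hit@k}(0)\ge1-\delta$.
\item \textbf{MRR.} For all large $n$ and all $\eps\in[n^{-1/4},1/8]$, we have $\rk_{\MRR}(n,\eps)=n^{\Theta(1/\sqrt\eps)}$.
\item \textbf{MAP.} For $n\ge2$ and $\eps\in(0,1)$, we have $\rk_{\mathrm{MAP}}(n,\eps)=O(n\log^2n/\eps^2)$.
\end{enumerate}
The proxies constructed in parts 2 and 3 satisfy $\Psi(\eta)\le\eta+\eps$ for all $\eta\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:proxy}. Rank is subadditive, so the lower bounds also apply to weighted combinations of offline metrics. The theorem separates NDCG, MAP and MRR, which form a single group in \cite{pu}. It also separates proxy metrics from convex losses. For Hit@$k$, a convex loss with $n$ outputs has floor below $1/e$, while a proxy needs rank $n^{\Omega(\sqrt k)}$ to reach even $0.99$.

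\subsection{Discussion}

The results concern worst-case label distributions and long lists. They do not predict the regret on a particular dataset. The general surrogate in Theorem~\ref{thm:main} is an existence result, and its constant $K_n$ may be very large. The loss in Corollary~\ref{cor:hit} is explicit and has constant $1$.

One exponent is left undetermined. For MRR we have matching bounds for proxy metrics, but for general convex surrogates we prove only
\[
n^{\Omega(\log(1/\eps))}\le d_{\MRR}(n,\eps)\le n^{O(1/\sqrt\eps)}.
\]

\section{Conclusion}

With dependent labels, a top-heavy metric has a definite amount of mismatch that no convex loss on scores can remove. That amount is the dependence gap $\Gamma$. Linearly many outputs suffice to approach it, and nearly quadratically many are needed to improve on it. For MRR, neither convex surrogates nor proxy metrics of polynomial size can make the mismatch vanish. A vanishing guarantee at that size must rely on assumptions about the labels or on methods outside these two classes.

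\begin{thebibliography}{99}\small
\bibitem{pu} Y. Pu, D. Lian, E. Chen. Beyond surrogates: A quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
\bibitem{cug} C. Calauz\`enes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. NIPS, 2012.
\bibitem{ra} H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. JMLR, 2016.
\bibitem{dmj} J. Duchi, L. Mackey, M. Jordan. The asymptotics of ranking algorithms. Ann. Statist., 2013.
\bibitem{cu} C. Calauz\`enes, N. Usunier. On ranking via sorting by estimated expected utility. NeurIPS, 2020.
\bibitem{ffw} J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. NeurIPS, 2021.
\bibitem{slo} K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.
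\bibitem{nueve} E. Nueve, B. Waggoner, D. Kimpara, J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
\bibitem{zhang} M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.
\bibitem{adsy} S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA, 2010.
\bibitem{rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC, 2008.
\bibitem{von} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
\bibitem{dughmi} S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. EC, 2011.
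\bibitem{fpv} V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
\bibitem{cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015. arXiv:1408.5099.
\bibitem{mal} Y. Malykhin. Widths and rigidity. Sb. Math., 2024.
\bibitem{ns} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
\bibitem{spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{ks} A. Klivans, A. Sherstov. Lower bounds for agnostic learning via approximate rank. Comput. Complexity, 2010.
\bibitem{sherstov} A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
\bibitem{rat} H. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. NIPS, 2013.
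\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{jl} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
\end{thebibliography}

\appendix

\section{Detailed Definitions of Evaluation Metrics}\label{app:def}

\subsection{Cascade Metrics}
For binary labels, $\Hit@k(\sigma,y)=1-\prod_{s\le k}(1-y_{\sigma(s)})$.

More generally, let $\Y\subset[0,1]$ contain $0$ and some $\rho>0$, and read a grade as the probability that the item satisfies the user. For a nonincreasing discount $w\ge0$ with $w(1)=1$, the cascade metric is
\begin{equation}\label{eq:cascade}
\M(\sigma,y)=\sum_{t=1}^nw(t)\,y_{\sigma(t)}\prod_{s<t}(1-y_{\sigma(s)})
=\sum_{t=1}^nc_t\Big(1-\prod_{s\le t}(1-y_{\sigma(s)})\Big),
\end{equation}
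where $c_t=w(t)-w(t+1)$ for $t<n$, and $c_n=w(n)$. \textbf{ERR} has $w(t)=1/t$, and \textbf{MRR} is ERR with $\Y=\{0,1\}$. A \textbf{geometric cascade metric} has $w(t)=\gamma^{t-1}$ for a fixed $\gamma\in(0,1)$. The truncation $\M@k$ sets $w(t)=0$ for $t>k$. It differs from $\M$ by at most $w(k+1)$.

\subsection{Metrics of Low Rank}
Let the labels be binary, with $n^+=\sum_iy_i$ and $n^-=n-n^+$. A metric is set to $0$ when its denominator vanishes. \textbf{Precision@$k$}, \textbf{Recall@$k$} and \textbf{NDCG} have the form $\sum_tw(t)y_{\sigma(t)}/Z(y)$, so their rank is at most $n$. Also,
\[
\mathrm{AUC}=\frac{\sum_t(n-t)y_{\sigma(t)}-\binom{n^+}{2}}{n^+n^-},\qquad
\mathrm{MAP}=\frac1{n^+}\sum_{s\le t}\frac{y_{\sigma(s)}y_{\sigma(t)}}{t}.
\]
These have rank at most $n+1$ and $n(n+1)/2$, respectively.

\section{Proofs of the Main Results}

\subsection{A Lower Bound for All Convex Surrogates}\label{app:plant}

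We use three published results.
\begin{description}
\item[(F1)] \cite[Theorem 16.4]{rock}. If finitely many proper convex functions $f_i$ on $\R^d$ have the same domain, their conjugates satisfy $(\sum_if_i)^*(0)=\min\{\sum_if_i^*(x_i):\sum_ix_i=0\}$, and the minimum is attained.
\item[(F2)] \cite[Lemma 1]{cohen}. For finitely many vectors $v_b\in\R^D$ and any $\alpha>0$, there are weights $\omega_b\in[0,1]$, at most $D/\alpha$ of them different from $1$, such that $\omega_bv_b^\top H^\dagger v_b\le\alpha$ for all $b$. Here $H=\sum_b\omega_bv_bv_b^\top$ and $H^\dagger$ is its pseudoinverse.
\item[(F3)] \cite[Theorem 10.21]{od}. Consider a product of finite probability spaces in each of which every atom has mass at least $\theta$. A function $f$ of degree at most $j$ satisfies $\|f\|_q\le(q/\theta)^{j/2}\|f\|_2$ for $q\ge2$.
\end{description}

\begin{lemma}[Certificate]\label{lem:cert}
Suppose a convex surrogate of dimension $d$ has floor $\eps$ for $\M$. For every $p$ there are a random ranking $a$, a map $g:\operatorname{supp}p\to\R^d$ with $\E_pg=0$, and vectors $\lambda_\sigma\in\R^d$ such that
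\[
\M(\sigma,y)\le\eps+\M(a,y)+\langle\lambda_\sigma,g(y)\rangle\qquad\text{for all }\sigma\text{ and all }y\in\operatorname{supp}p.
\]
\end{lemma}

\begin{proof}
Apply (F1) to $f_y=p(y)\Ls(\cdot,y)$ for $y\in\operatorname{supp}p$, extended by $+\infty$ outside $C$. Put $g(y)=x_y/p(y)$ and $\beta(y)=-f_y^*(x_y)/p(y)$. Then $\E_pg=0$, $\E_p\beta=\inf_u\E_p\Ls(u,y)$, and
\[
G(u,y):=\Ls(u,y)-\langle g(y),u\rangle-\beta(y)\ge0.
\]
Let $p'$ be any law on $\operatorname{supp}p$ with $\E_{p'}g=0$. Its optimal surrogate risk is at least $\E_{p'}\beta$. Therefore
\[
\Reg_\Ls(u;p')\le\E_{p'}G(u,y)\le\|p'/p\|_\infty\,\E_pG(u,y)=\|p'/p\|_\infty\,\Reg_\Ls(u;p).
\]
Choose a minimizing sequence $u_t$ for $p$ along which the laws $\psi(u_t)$ converge, and call the limit $a$. The sequence is also minimizing for each $p'$ as above, so $\Reg_\M(a;p')\le\eps$. For fixed $\sigma$, the maximum of $\E_{p'}[\M(\sigma,y)-\M(a,y)]$ subject to $\E_{p'}g=0$ is thus at most $\eps$. Linear programming duality gives $\lambda_\sigma$.
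\end{proof}

\begin{definition}[Planted Family]
A \textbf{planted family of order $r$} consists of the following data.
\begin{itemize}
\item A latent variable $z$ with finitely many values, given which all labels are independent. The resulting law of $y$ is $p$.
\item Disjoint sets of items $I_1,\dots,I_\ell$, each of size $h$. Given $z$, the labels in $I_j$ have a common law $z_j$ whose nonzero masses are at least $\theta$. Put $\mu_z=z_1\otimes\dots\otimes z_\ell$.
\item Laws $\nu_z=(1+\varphi_z)\mu_z$ that agree with $\mu_z$ on every set of fewer than $r$ coordinates, and a number $K\ge1$ with $|\varphi_z|\le K$.
\end{itemize}
For $b\in I_1\times\dots\times I_\ell$, the law $p_b$ is obtained by drawing $y_b=(y_{b_1},\dots,y_{b_\ell})$ from $\nu_z$ instead of $\mu_z$. The \textbf{advantage} is $\Lambda=\min_b\M^*(p_b)-\M^*(p)$.
\end{definition}

\begin{lemma}[Planting Bound]\label{lem:plant}
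Let $\delta\in(0,1)$, $N=h^\ell$ and $q=2+\ln(NK/\delta)$. If
\[
\theta h\ge4q\qquad\text{and}\qquad d+1\le\frac{\delta^2}{60K^2}\Big(\frac{\theta h}{q}\Big)^r,
\]
then $\Phi_\M(n,d)\ge\Lambda-8\delta$. In particular, if $\ell,\theta,K$ are fixed, $h=\Theta(n)$ and $d=o((n/\log n)^r)$, then $\Phi_\M(n,d)\ge\Lambda-o(1)$.
\end{lemma}

\begin{proof}
Fix a surrogate with floor $\eps\le1$ and apply Lemma~\ref{lem:cert} at $p$. Let $\sigma_b$ be optimal for $p_b$. On the joint space of $(z,y)$ define
\[
M_b=\M(\sigma_b,y),\qquad \varphi_b=\varphi_z(y_b),\qquad s_b=\eps+\M(a,y)+\langle\lambda_{\sigma_b},g(y)\rangle-M_b.
\]
Then $s_b\ge0$ and $\varphi_b\ge-1$. Moreover,
\begin{equation}\label{eq:means}
\E s_b\le\eps+\M^*(p)-\E M_b\le2,\qquad \E[\varphi_bM_b]=\M^*(p_b)-\E M_b.
\end{equation}

\textbf{I. Eliminating the surrogate.}
Apply (F2) to $v_b=(1,\lambda_{\sigma_b})\in\R^{d+1}$ with $\alpha=2(d+1)/N$. Then $\sum_b\omega_b\ge N/2$. Put $P_{bc}=\omega_b\omega_cv_b^\top H^\dagger v_c$. Since $\omega_cv_c$ lies in the range of $H$ and $\omega_c^2\le\omega_c$,
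\[
\sum_bP_{bc}v_b=\omega_cv_c,\qquad \sum_cP_{bc}^2\le\omega_b^2\,v_b^\top H^\dagger v_b\le\alpha.
\]
Let $\zeta_b=\sum_cP_{bc}\varphi_c$ and $\xi_b=\omega_b\varphi_b-\zeta_b$. The first identity gives $\sum_b\xi_bv_b=0$ at every point. As $s_b+M_b=\langle v_b,(\eps+\M(a,y),g(y))\rangle$, we obtain the pointwise identity
\begin{equation}\label{eq:cancel}
\sum_b\xi_bM_b=-\sum_b\xi_bs_b.
\end{equation}

\textbf{II. The corrections $\zeta_b$ are small.}
Condition on $z$, and let $\varphi_z=\sum_{T\subseteq[\ell]}\varphi^T$ be the orthogonal (Efron--Stein) decomposition under $\mu_z$. The assumption on marginals gives $\varphi^T=0$ for $|T|<r$. The degree-$j$ part of $\zeta_b$ is
\[
\zeta_b^{=j}=\sum_{|T|=j}\ \sum_{i\in\prod_{t\in T}I_t}\Big(\sum_{c:\,c_T=i}P_{bc}\Big)\varphi^T(y_i).
\]
The terms indexed by $(T,i)$ are mutually orthogonal, and each inner sum has $N/h^j$ entries. By Cauchy--Schwarz,
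\[
\|\zeta_b^{=j}\|_2^2\le\sum_{|T|=j}\|\varphi^T\|_2^2\,\frac{N}{h^j}\,\alpha\le\frac{2(d+1)K^2}{h^j}.
\]
Now (F3), the hypotheses and $8e^2<60$ give
\[
\|\zeta_b\|_q\le K\sqrt{2(d+1)}\sum_{j\ge r}\Big(\frac q{\theta h}\Big)^{j/2}\le2K\sqrt{2(d+1)}\Big(\frac q{\theta h}\Big)^{r/2}\le\frac\delta e.
\]
By Markov's inequality and a union bound, the event $\mathcal E=\{|\zeta_b|\le\delta\text{ for all }b\}$ fails with probability at most $Ne^{-q}\le\delta/K$. This holds for each $z$, and hence unconditionally.

\textbf{III. Averaging.}
On $\mathcal E$ we have $-\xi_b\le\omega_b+\delta$. So \eqref{eq:cancel} and $s_b\ge0$ give
\[
\sum_b\omega_b\varphi_bM_b\le\sum_b(\omega_b+\delta)s_b+\delta N.
\]
Outside $\mathcal E$, the left side is at most $KN$ and the right side is nonnegative. Taking expectations and using $\E s_b\le2$ yields
\[
\sum_b\omega_b\E[\varphi_bM_b]\le\sum_b\omega_b\E s_b+4\delta N.
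\]
By \eqref{eq:means}, $(\Lambda-\eps)\sum_b\omega_b\le4\delta N$. Hence $\eps\ge\Lambda-8\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound needs a way to combine successive convex problems into one.

\begin{lemma}[Stacking]\label{lem:stack}
Let $C_1,\dots,C_T$ be nonempty compact convex sets. Let $f_t(u_1,\dots,u_t;y)$ be continuous on $C_1\times\dots\times C_t$ and convex in $u_t$. For every $\beta>0$ there are a jointly convex loss $\Ls\ge0$ on $\prod_tC_t$ and $\eta>0$ with the following property. For every $p$, if $\Reg_\Ls(u;p)\le\eta$, then
\[
\E_pf_t(u_{<t},u_t;y)\le\min_{v\in C_t}\E_pf_t(u_{<t},v;y)+\beta\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
We first approximate $f_t$ within $\beta/4$ by a smooth function $\tilde f_t$ whose Hessian in $u_t$ is positive definite. By uniform continuity, $f_t$ is close to $\sum_i\chi_i(u_{<t})f_t(u^i_{<t},u_t;y)$ for a sufficiently fine smooth partition of unity $(\chi_i)$ and suitable points $u^i_{<t}$. Each convex function $f_t(u^i_{<t},\cdot\,;y)$ is uniformly close to a finite maximum of affine functions, and hence to a scaled log-sum-exp of them. Adding a small multiple of $\|u_t\|^2$ gives $\tilde f_t$.

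Put $\Ls=\sum_t\lambda_t\tilde f_t$ plus a constant that makes it nonnegative. We choose $\lambda_1=1$ and then $\lambda_2,\lambda_3,\dots>0$ in turn. Suppose the sum of the first $t-1$ terms has Hessian at least $\alpha I$ in $u_{<t}$, with $\alpha>0$. By compactness there are $\gamma,H>0$ such that, after the next term is added, the Hessian form in a direction $(v,w)$ of $(u_{<t},u_t)$ is at least
\[
\alpha\|v\|^2+\lambda_t\big(\gamma\|w\|^2-2H\|v\|\|w\|-H\|v\|^2\big).
\]
This is positive definite for small $\lambda_t$. We also require $\lambda_t(\max\tilde f_t-\min\tilde f_t)\le2^{-t}\frac\beta4\min_{s<t}\lambda_s$. Set $\eta=\frac\beta4\min_t\lambda_t$.

Changing only $u_t$ leaves the earlier terms fixed and changes the later terms by at most $\lambda_t\beta/4$ in total. If $\Reg_\Ls(u;p)\le\eta$, such a change can therefore lower $\E_p\tilde f_t$ by at most $\beta/2$. It can lower $\E_pf_t$ by at most $\beta$.
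\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps I--III treat a top-$k$ metric $m$.

\textbf{I. Lower bound.}
Let $J$ attain the maximum in $\Gamma(m)$. If $J=[k]$, then $\tau=\mathrm{id}$ shows that $\Gamma(m)=0$, and there is nothing to prove. Otherwise, apply the minimax theorem to $\Delta(\mathcal T_J)$ and the convex hull of the compact set $\{(m^+(z)-m^\times(z_\tau))_\tau:z\in Z_J\}$. It gives a random profile $z\in Z_J$ with finitely many values such that
\[
\E m^+(z)-\E m^\times(z_\tau)\ge\Gamma(m)\qquad\text{for all }\tau\in\mathcal T_J.
\]
Give every item a type in $[k]$. Use exactly one item of each type in $J$, and at least $h=\lfloor n/k\rfloor$ items of each other type. Given $z$, draw the labels independently, with law $z_j$ for type $j$. The types in the top $k$ positions of any ranking form a map in $\mathcal T_J$. Hence $\M^*(p)\le\max_\tau\E m^\times(z_\tau)$.

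For $j\notin J$, let $I_j$ consist of $h$ items of type $j$. Let $\nu_z$ be a coupling that attains $m^+(z)$, restricted to the coordinates outside $J$. The other coordinates are constant given $z$. The law $\nu_z$ has the same one-dimensional marginals as $\mu_z$, so its support lies in that of $\mu_z$. This defines a planted family of order $2$, with $\theta$ and $K$ independent of $n$. Ranking the planted items and the single items in order of type shows that $\M^*(p_b)\ge\E m^+(z)$. So $\Lambda\ge\Gamma(m)$, and Lemma~\ref{lem:plant} proves part 1.

\textbf{II. Construction of the surrogate.}
Let $\delta\in(0,1)$, $\kappa=\delta/k^2$ and $n\ge1/\kappa$. For $x\in\Delta_n$, let $x[y]\in\Delta(\Y)$ be the law of $y_i$ when $i\sim x$. It is linear in $x$. For $X=(x_1,\dots,x_k)$, put $X[y]=(x_1[y],\dots,x_k[y])$.

Cut $[0,1]$ into consecutive intervals of lengths $x(1),\dots,x(n)$. For an integer $B$ and a cell $c\in[B]$, let $Q^B_c(x)\in\Delta_n$ be the law of the item whose interval contains a uniform point of $[\frac{c-1}B,\frac cB]$. This law is continuous in $x$, and its average over $c$ is $x$. Call the cell \emph{pure} if $Q_c^B(x)$ is a point mass $e_i$. Fewer than $n$ cells are impure. If $x(i)\ge2/B$, then $Q^B_c(x)=e_i$ for some $c$.

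\emph{Relaxation blocks.} Let $B_0=\lceil4/\kappa\rceil$. We build a tree in which each node $v$ has a set $J_v\subseteq[k]$ and a tuple $X^v=(x^v_1,\dots,x^v_k)$. The root has $J_v=\emptyset$. A node $v$ has one child $v'$ for each $j\notin J_v$ and $c\in[B_0]$, with
\[
J_{v'}=J_v\cup\{j\},\qquad x_j^{v'}=Q_c^{B_0}(x_j^v),\qquad x_{j'}^{v'}=x^v_{j'}\quad(j'\in J_v).
\]
At every node, the rows $x^v_j$ with $j\notin J_v$ are new variables in $\{x\in\Delta_n:\|x\|_\infty\le\kappa\}$. They form one block, with loss $-m^+(X^v[y])$. This loss is jointly continuous in the block and its ancestors, and convex in the block. The size of the tree depends only on $k$ and $\delta$.

\emph{Evaluation blocks.} Let $B=\lceil kn/\delta\rceil$. For a tuple $X$, a map $\tau:[k]\to[k]$ and $c\in[B]^k$, call $(X,\tau,c)$ \emph{valid} if $Q^B_{c_t}(x_{\tau(t)})=e_{i_t}$ for distinct items $i_1,\dots,i_k$. Define $F_{X,\tau,y}(c)=m(y_{i_1},\dots,y_{i_k})$ in that case, and $F_{X,\tau,y}(c)=0$ otherwise.

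The pure cells of a vector $x$ and their items are described by a subset of $[B]$ and a nondecreasing sequence in $[n]$. There are at most $2^B2^{B+n}\le8^B$ descriptions. So there are at most $8^{kB}|\Y|^n$ functions $F_{X,\tau,y}$. By Hoeffding's inequality and a union bound, there is a multiset $S\subseteq[B]^k$ of size $O_{k,\delta,|\Y|}(n)$ on which each of these functions has average within $\delta$ of its average on $[B]^k$.

For every node $v$, map $\tau$ and $c\in S$, add a scalar variable $a_{v,\tau,c}\in[0,1]$ with loss
\[
\Big(a_{v,\tau,c}-m^\times\big(Q^B_{c_1}(x^v_{\tau(1)})[y],\dots,Q^B_{c_k}(x^v_{\tau(k)})[y]\big)\Big)^2.
\]
Order the relaxation blocks by depth and put the evaluation blocks last. Apply Lemma~\ref{lem:stack} with $\beta=\delta\kappa/2\le\delta^2$. The resulting convex loss has dimension $O_{k,\delta,|\Y|}(n)$. The link selects a valid triple $(X^v,\tau,c)$ with the largest $a_{v,\tau,c}$ and ranks its items $i_1,\dots,i_k$ first. If no triple is valid, it returns a fixed ranking.

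\textbf{III. Regret of the surrogate.}
Suppose $\Reg_\Ls(u;p)\le\eta$. Let $b_1,\dots,b_k$ be the top items of an optimal ranking, and let $X^*=(e_{b_1},\dots,e_{b_k})$. The function $W(X)=\E_pm^+(X[y])$ is concave, and $W(X^*)=\M^*(p)$.

Choose a deepest node $v$ with $x_j^v=e_{b_j}$ for all $j\in J_v$. The root has this property, so $v$ exists. Write $X=X^v$ and $J=J_v$. For $j\notin J$ we have $x_j(b_j)<\kappa/2$, since otherwise a child would have the property too. Thus $(1-\frac\kappa2)X+\frac\kappa2X^*$ is feasible at $v$. Near-optimality and concavity give
\[
W(X)+\beta\ge(1-\tfrac\kappa2)W(X)+\tfrac\kappa2\M^*(p),\qquad\text{so}\qquad W(X)\ge\M^*(p)-\delta.
\]
For every $y$, the profile $X[y]$ lies in $Z_J$. Averaging the inequality that defines $\Gamma$ over $y$ gives a map $\tau\in\mathcal T_J$ with
\[
\E_pm^\times(X[y]_\tau)\ge\M^*(p)-\Gamma(m)-\delta.
\]

Draw $c$ uniformly from $[B]^k$, and then draw $i_t\sim Q^B_{c_t}(x_{\tau(t)})$ independently. The items $i_t$ are independent with laws $x_{\tau(t)}$, so $m(y_{i_1},\dots,y_{i_k})$ has mean $m^\times(X[y]_\tau)$. Some cell is impure with probability at most $kn/B\le\delta$. Two positions whose types are both in $J$ receive different items, because $\tau\in\mathcal T_J$. Any other two positions collide with probability at most $\kappa$. The triple is therefore valid with probability at least $1-2\delta$. By the choice of $S$, some $c\in S$ satisfies
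\[
\E_pF_{X,\tau,y}(c)\ge\M^*(p)-\Gamma(m)-4\delta.
\]
If the right side is not positive, every ranking has regret at most $\Gamma(m)+4\delta$. Otherwise this triple is valid. For every valid triple, its scalar variable is within $\sqrt\beta\le\delta$ of the expected utility of its ranking. So the link has regret at most $\Gamma(m)+6\delta$.

Target regret never exceeds $1$. Hence, for all $u$ and $p$,
\[
\Reg_\M(\psi(u);p)\le\Gamma(m)+6\delta+\Reg_\Ls(u;p)/\eta.
\]
Rescaling $\delta$ proves part 2.

\textbf{IV. Top-heavy metrics.}
Changing a metric by at most $\delta$ changes every regret, and every floor, by at most $2\delta$. We have shown that $\Gamma(m_k)=\lim_n\Phi_{m_k}(n,\lceil n^{3/2}\rceil)$. So $(\Gamma(m_k))_k$ is a Cauchy sequence, and its limit does not depend on the choice of $(m_k)$. Both parts for $\M$ follow by applying them to $m_k$ with $k$ large.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:order} \& \ref{thm:cascade}}\label{app:dim}

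In this subsection the labels are i.i.d.\ under $p$, so all rankings have the same expected utility. We bound $\Lambda$ from below by ranking the planted items first.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(1) Take uniform labels, $\ell=k$ and $h=\lfloor n/k\rfloor$. The degree-$r$ part $m^{=r}$ of the orthogonal decomposition of $m$ is nonzero. The choice $\varphi=m^{=r}/\|m^{=r}\|_\infty$ gives a planted family of order $r$, with
\[
\Lambda\ge\|m^{=r}\|_2^2/\|m^{=r}\|_\infty=:\eps_0.
\]
Lemma~\ref{lem:plant} gives the lower bound. The metric has rank at most $(|\Y|n)^r$, so \eqref{eq:basic} gives the upper bound. Taking $d=\lceil n^{3/2}\rceil$ in Theorem~\ref{thm:main} proves the claim about $\Gamma$.

(2) Take Bernoulli labels with mean $\theta=1/(k-1)$. Under $\nu$, make all $k$ labels equal to $1$ with probability $\theta^2$. Otherwise make exactly one uniformly chosen label equal to $1$. Each label has mean $\theta^2+(1-\theta^2)/k=\theta$, and each product of two labels has mean $\theta^2$. So the family has order $3$. The planted items always contain a hit, which gives $\Lambda=(1-\theta)^k$. Apply Lemma~\ref{lem:plant}.
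\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Take labels uniform on $\{0,\rho\}$. Let $\chi(0)=1$, $\chi(\rho)=-1$ and $\varphi=-\prod_{j\le\ell}\chi(y_j)$. This gives a planted family of order $\ell$, with $K=1$, $\theta=1/2$ and $h=\lfloor n/\ell\rfloor$. Since $\E\chi(y_j)=0$ and $\E[\chi(y_j)(1-y_j)]=\rho/2$, formula \eqref{eq:cascade} gives
\[
\Lambda\ge\sum_{t\ge\ell}c_t(\rho/2)^\ell(1-\rho/2)^{t-\ell}\ge c_\ell(\rho/2)^\ell\ge\beta^\ell,
\]
where $\beta\in(0,1)$ depends only on the metric.

Let $\ell$ be the largest integer with $\beta^\ell\ge3\eps$, and let $\delta=\eps/8$. For small $\eps_0$ we have $\ell\ge1$ and $\ell=\Theta(\log(1/\eps))=O(n^{1/3})$. Hence $q=O(\ell\log n)$, and for large $n$,
\[
\theta h/q=\Omega\big(n/(\ell^2\log n)\big)\ge n^{1/4}.
\]
Also $\delta^2/60\ge e^{-O(\ell)}$. So for large $n$, Lemma~\ref{lem:plant} applies to every $d\le n^{\ell/5}$ and gives $\Phi_\M(n,d)\ge2\eps$.

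For a geometric cascade, take the least $k$ with $2\gamma^k\le\eps$. The proxy $\M@k$ is a polynomial of degree at most $k$ in $y$, so its rank is at most $(n+1)^k$. Now apply \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proxy}}\label{app:proxy}

\begin{lemma}[Matching Marginals]\label{lem:dual}
Let $a\ge2$ and $k\ge1$ be integers, and let $D=\lfloor\sqrt{k/a}\rfloor$. There are exchangeable laws $\nu_0,\nu_1$ on $\{0,1\}^k$ that agree on every set of at most $D$ coordinates, such that $\nu_i$ produces exactly $i$ ones with probability at least $1-7/a$.
\end{lemma}

\begin{proof}
On the $D+2$ nodes $0,1,a,4a,\dots,D^2a$, put $\omega(x)=\prod_{x'\ne x}(x-x')^{-1}$. These divided-difference weights annihilate polynomials of degree at most $D$. The weights $\omega(0)$ and $\omega(1)$ have opposite signs, and $|\omega(1)|\ge|\omega(0)|$. The identity $\prod_{i\in[D]\setminus\{j\}}|j^2-i^2|=(D+j)!(D-j)!/(2j^2)$ gives
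\[
\frac{|\omega(aj^2)|}{|\omega(0)|}=\frac{2}{aj^2-1}\cdot\frac{D!^2}{(D+j)!(D-j)!}\le\frac4{aj^2}.
\]
These ratios sum to less than $7/a$. The positive and negative parts of $\omega$ have equal mass, which is at least $|\omega(0)|$. Normalize the part containing $i$, use it as the law of the number of ones under $\nu_i$, and place the ones uniformly. Given the number of ones, the mean of a product of $j$ distinct coordinates is a polynomial of degree $j$ in that number. So the marginals on at most $D$ coordinates agree.
\end{proof}

\begin{lemma}[Missed Coverage]\label{lem:miss}
For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $k\le n^{1/4}$. If $\A$ has rank at most $n^{c\sqrt k}$, there are a law $p$ on $\{0,1\}^n$, an $\A$-optimal ranking $\sigma$ and a set $I$ of $k$ items with
\[
\E_p\Hit@8k(\sigma,y)\le\delta,\qquad \Pr\nolimits_p(I\text{ contains a relevant item})\ge1-\delta.
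\]
\end{lemma}

\begin{proof}
Set $g=\lceil32/\delta\rceil$, $a=\lceil28g/\delta\rceil$, $c=1/(10\sqrt a)$ and $\theta=\delta/(32k)$. Take $D,\nu_0,\nu_1$ from Lemma~\ref{lem:dual}. The rank of $\A$ is then at most $n^{(D+1)/10}$.

Fix $\ell=gk$ disjoint groups of $h=\lfloor n/\ell\rfloor$ items. A tuple $b$ picks one item from each group, and we split it into $g$ consecutive blocks of $k$ items. For $0\le i\le g$, define $p_{b,i}$ by the following independent draws. Block $i$ has law $\nu_1$, every other block has law $\nu_0$, and each remaining label is Bernoulli$(\theta)$. For $i=0$, all blocks have law $\nu_0$.

\textbf{I. The proxy barely distinguishes these laws.}
Let $\mu$ be the i.i.d.\ Bernoulli$(\theta)$ law on $\{0,1\}^n$. Let $V\subseteq L^2(\mu)$ be spanned by the constants and the functions $\A(\sigma,\cdot)$. For $i\in[g]$, put $\varphi_{b,i}=(p_{b,i}-p_{b,0})/\mu$, and let $\zeta_{b,i}$ be its orthogonal projection onto $V$.

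Use the orthonormal basis $\chi_S=\prod_{j\in S}(y_j-\theta)/\sqrt{\theta(1-\theta)}$, which satisfies $|\chi_S|\le\theta^{-|S|/2}$. The function $\varphi_{b,i}$ depends only on $y_b$. For $T\subseteq[\ell]$, its coefficient on $b_T=\{b_j:j\in T\}$ is a number $\hat\varphi_i(T)$ that does not depend on $b$. It vanishes for $|T|\le D$, and $|\hat\varphi_i(T)|\le2\theta^{-|T|/2}$.

For a unit vector $f\in L^2(\mu)$ and uniform $b$, Parseval's identity gives $\E_b\sum_Th^{|T|}\hat f(b_T)^2\le1$. By Cauchy--Schwarz,
\[
\E_b\langle\varphi_{b,i},f\rangle^2\le\sum_T\hat\varphi_i(T)^2h^{-|T|}\le4\sum_{j>D}\Big(\frac{\ell}{\theta h}\Big)^j\le8n^{-(D+1)/5}.
\]
The last step uses $\ell/(\theta h)=O_\delta(k^3/n)\le n^{-1/5}$ for large $n$. Summing over an orthonormal basis of $V$ gives $\E_b\sum_i\|\zeta_{b,i}\|_2^2\le16g\,n^{-1/10}$. For large $n$ we may therefore fix $b$ such that $\bar\zeta=\sum_i|\zeta_{b,i}|$ has $\E_\mu\bar\zeta\le\delta/4$.

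\textbf{II. Making the agreement exact.}
For $i\in[g]$, define
\[
p_i=\frac{p_{b,i}+(\bar\zeta-\zeta_{b,i})\mu}{1+\E_\mu\bar\zeta}.
\]
Since $V$ contains the constants, $\E_\mu\zeta_{b,i}=0$. So $p_i$ is a probability law within total variation distance $\delta/4$ of $p_{b,i}$. For $f\in V$,
\[
\E_{p_i}f=\frac{\E_{p_{b,0}}f+\E_\mu[\bar\zeta f]}{1+\E_\mu\bar\zeta},
\]
which does not depend on $i$. Hence one ranking $\sigma$ is $\A$-optimal for all $p_i$.

\textbf{III. Choosing a neglected block.}
Some block $i$ has at most $8k/g$ items among the top $8k$ of $\sigma$. Let $I$ be this block, and let $p=p_i$. Under $p_{b,i}$, except with probability $7g/a$, block $i$ has exactly one relevant item and the other blocks have none. That item is uniform in the block. The top $8k$ positions therefore contain a relevant item with probability at most
\[
7g/a+8/g+8k\theta\le3\delta/4.
\]
The set $I$ contains one with probability at least $1-7/a\ge1-\delta/4$. Passing to $p_i$ changes each probability by at most $\delta/4$.
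\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxy}]
\textbf{I. Hit rate.} Apply Lemma~\ref{lem:miss} with $\delta/2$.

\textbf{II. MRR, lower bound.}
Apply Lemma~\ref{lem:miss} with $\delta=1/8$ and $k=\lfloor1/(8\eps)\rfloor\ge1/(16\eps)$. Let $\sigma'$ keep the top $k$ positions of $\sigma$ and list the remaining items of $I$ next. By \eqref{eq:cascade}, $\MRR=\sum_tc_t\Hit@t$ with $\sum_{t\ge s}c_t=1/s$. The two rankings have the same terms for $t\le k$. Therefore
\[
\Reg_{\MRR}(\sigma;p)\ge(1-\delta)\sum_{t\ge2k}c_t-\delta\sum_{t>k}c_t-\sum_{t>8k}c_t\ge\frac7{16k}-\frac1{8k}-\frac1{8k}=\frac3{16k}>\eps.
\]
So $\rk_{\MRR}(n,\eps)>n^{c\sqrt k}\ge n^{c/(4\sqrt\eps)}$.

\textbf{III. MRR, upper bound.}
Let $D=\lceil2/\sqrt\eps\rceil$, so that $D^2<n$ for large $n$. Let $S_t=\sum_{s\le t}y_{\sigma(s)}$, and let $T_D$ be the Chebyshev polynomial of degree $D$. For $2\le t\le D^2$, replace $\Hit@t$ by
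\[
1-T_D\Big(\frac{t+1-2S_t}{t-1}\Big)\Big/\,T_D\Big(\frac{t+1}{t-1}\Big).
\]
This is exact at $S_t=0$. For $S_t\ge1$ the numerator is at most $1$ in absolute value. The denominator is at least $\frac12\big(\frac{\sqrt t+1}{\sqrt t-1}\big)^D\ge\frac12e^{2D/\sqrt t}$. Since $2e^{-2x}\le x^{-4}$ for $x>0$, the error is at most $t^2/D^4$.

Keep the term $t=1$ and drop the terms $t>D^2$. The resulting proxy satisfies
\[
\|\A-\MRR\|_\infty\le\sum_{t\le D^2}\frac1{t^2}\cdot\frac{t^2}{D^4}+\frac1{D^2}\le\frac\eps2.
\]
It has degree at most $D$ in $y$, and hence rank at most $(n+1)^D$. Apply \eqref{eq:basic}.

\textbf{IV. MAP.}
For $y\ne0$, write $\mathrm{MAP}(\sigma,y)=\langle W_\sigma,yy^\top/n^+\rangle$, where $W_\sigma$ has entry $1/t$ at $(\sigma(s),\sigma(t))$ for $s\le t$, and $0$ elsewhere. Then $\|yy^\top/n^+\|_F=1$ and $\|W_\sigma\|_F^2=H_n:=\sum_{t\le n}1/t$.

By the Johnson--Lindenstrauss lemma \cite{jl}, any $N$ unit vectors have linear images in dimension $O(\alpha^{-2}\log N)$ whose inner products are preserved within $\alpha$. Apply this to the at most $n!+2^n$ normalized matrices above, with $\alpha=\eps/(2\sqrt{H_n})$. We obtain a proxy of rank $O(n\log^2n/\eps^2)$ within $\eps/2$ of MAP. Apply \eqref{eq:basic}.
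\end{proof}

\end{document}
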